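# A Short Proof of the Central Limit Theorem for Sequential Monte Carlo Redistricting

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated redistricting plans are widely used as a baseline for judging an enacted map. The Sequential Monte Carlo (SMC) sampler of McCartan and Imai (2023) is justified by a central limit theorem, which they deduce from the general theory of particle systems. We give a short, self-contained proof. Because a partial plan determines its own history, the weighted sample equals its limit multiplied by one sampling-error factor per split. A single variance bound replaces these factors with those of independent samples, and the ordinary central limit theorem finishes the argument. No martingale, triangular-array, or conditional limit theorem is needed. The proof also gives the asymptotic variance, allows for partial plans that cannot be completed, and determines exactly when the limit is the intended target.

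## 1 Introduction

Whether a districting plan is unusual depends on which other plans could have been drawn. Researchers and expert witnesses therefore compare it with a random ensemble of alternatives. The comparison is meaningful only if the ensemble represents a known distribution.

McCartan and Imai (2023, Proposition 4.2) provide such a guarantee for their SMC sampler: weighted averages over $S$ sampled plans are asymptotically normal about their target values, at rate $S^{-1/2}$. A proof must deal with (1) the dependence created by resampling, (2) a rejection step whose acceptance probability is unknown and varies between partial plans, and (3) partial plans that cannot be completed.

The original proof matches the weights to the partial rejection control scheme of Peters, Fan and Sisson (2012) and invokes the limit theorem stated there. That theorem in turn rests on the general results of Del Moral (2004), Chopin (2004), and Del Moral, Doucet and Jasra (2006).

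The shortest direct route we know is the induction of Chopin (2004) and Künsch (2005), which applies a conditional central limit theorem at every stage. Künsch's accept–reject filter is the closest precedent, since it has the same sampling loop. Related filters are studied by Le Gland and Oudjane (2005) and Jasra et al. (2013). Recently, O'Sullivan, Imai and McCartan (2026) used finiteness of the state space to establish almost sure convergence and asymptotic normality for a generalized redistricting sampler. They also show that its probability of stalling vanishes.

We give a more elementary argument in two steps. First, each partial plan has exactly one parent, so the weight on a completed plan is an explicit product in which all acceptance rates cancel. Second, we generate the particles and an independent sample from the same uniform random numbers, and show by a variance bound that their sampling errors agree to first order.

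Coupling particles to independent copies is a familiar device (Sznitman, 1991), and Marion, Mathews and Schmidler (2023) use it to obtain finite-sample bounds for SMC. Our product is a multiplicative counterpart of the decomposition into local sampling errors in Del Moral (2004). The contribution here is the short proof that results from combining the two.

The original statement needs two qualifications. Each incremental weight must be counted only once, as its proof presumes. In addition, its labeling correction is always right for population tolerances below $1/3$, but can be wrong for larger ones. We identify the limit for all weights and tolerances, and so obtain the original conclusion in every case in which it is true.

Section 2 fixes notation. Section 3 describes the sampler and states the results, and Section 4 concludes. Appendix A contains the complete proofs, and Appendix B shows that neither qualification can be omitted.

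## 2 Balanced and Compact Plans

### 2.1 The Setup

Let $G=(V,E)$ be a finite connected graph, to be divided into $n\ge2$ districts. Scale the vertex populations so that $\operatorname{pop}(V)=n$. The *deviation* of a set $A\subseteq V$ is $|\operatorname{pop}(A)-1|$. Write $\tau(A)$ for the number of spanning trees of the subgraph induced by $A$, and $\mathcal C(A,B)$ for the set of edges between $A$ and $B$.

A *labeled plan* is an ordered partition $\xi=(V_1,\dots,V_n)$ of $V$ into connected sets of deviation at most $D$. Forgetting the order gives the *unlabeled plan* $[\xi]$. The first $i$ districts form the *partial plan* $\xi_i=(V_1,\dots,V_i)$, with *remainder* $\widetilde V_i=V\setminus(V_1\cup\dots\cup V_i)$. We identify $\xi_{n-1}$ with $\xi$.

Let $\psi([\xi])$ count the labelings of $[\xi]$ for which $\widetilde V_1,\dots,\widetilde V_{n-1}$ are all connected. This number is positive, because we can label the districts by repeatedly removing a leaf from a spanning tree of their adjacency graph.

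### 2.2 The Target Distribution

Given $\rho\ge0$ and a function $J$ on unlabeled plans, the target is

$$
\pi([\xi])\ \propto\ e^{-J([\xi])}\prod_{i=1}^n\tau(V_i)^\rho. \tag{1}
$$

We allow $J$ to take the value $+\infty$, provided that it is finite on some plan.

## 3 The Algorithm and Its Limit

### 3.1 The Splitting Procedure

At stage $i\in\{1,\dots,n-1\}$, one attempt to extend a partial plan has three steps.

1. Draw a uniform spanning tree of the remainder $\widetilde V_{i-1}$. Score each edge by the smaller deviation of the two pieces left by its deletion, and rank the edges by increasing score.
2. Choose a rank uniformly from $\{1,\dots,k_i\}$ and delete that edge, rejecting if there is none. Name the piece of smaller deviation $V_i$ and the other $\widetilde V_i$.
3. Accept if

$$
|\operatorname{pop}(V_i)-1|\le D\qquad\text{and}\qquad|\operatorname{pop}(\widetilde V_i)-(n-i)|\le(n-i)D. \tag{2}
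$$

Condition (2) is a rearrangement of McCartan and Imai's bounds $[P_i^-,P_i^+]$. Ties between edges are broken arbitrarily, and ties between pieces by a fixed rule depending only on the two pieces. Let $K_i$ be the largest number of edges of score at most $D$ in any tree that can arise at stage $i$. Their guarantee assumes $k_i\ge K_i$.

### 3.2 The Sampling Probability

A nonempty partial plan $x$ has a unique parent $x^-$, obtained by erasing its last district. Let $q(x)$ be the probability that one attempt on $x^-$ returns $x$ and is accepted. We do not condition on acceptance.

Call a partial plan *attainable* if every step leading to it has positive $q$. Let $\mathcal X_i$ be the finite set of attainable partial plans with $i$ districts, including those that cannot be completed. Let $N([\xi])$ count the labelings of $[\xi]$ that belong to $\mathcal X_{n-1}$.

**Lemma 1.** *Suppose that $k_i\ge K_i$ for all $i$. Then every $\xi\in\mathcal X_{n-1}$ satisfies*

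$$
\prod_{i=1}^{n-1}q(\xi_i)=\frac{\prod_{i=1}^n\tau(V_i)}{\tau(V)}\prod_{i=1}^{n-1}\frac{|\mathcal C(V_i,\widetilde V_i)|}{k_i}. \tag{3}
$$

*If also $D<1/3$, then $N=\psi/2$ on all unlabeled plans.*

The tree count behind (3) is that of McCartan and Imai (2023, Lemma 4.1). We reprove it in Appendix A.

### 3.3 Sequential Monte Carlo

The sampler starts with $S$ empty partial plans. At each stage it picks one of the previous stage's plans with probability proportional to a positive *resampling weight* $r$, makes one splitting attempt, and saves the result if it is accepted. It repeats this, picking a parent afresh each time, until $S$ plans have been saved. We set $r=1$ on the empty plan.

Given a *final weight* $w\ge0$, the completed plans $\xi^{(1)},\dots,\xi^{(S)}$ define

$$
\pi_S=\frac{\sum_jw(\xi^{(j)})\,\delta_{[\xi^{(j)}]}}{\sum_jw(\xi^{(j)})}.
$$

A run *stalls* if at some stage none of its plans can be extended. If it stalls, or if all its final weights vanish, we define $\pi_S$ arbitrarily.

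The final weight intended to target (1) is

$$
w(\xi)=\frac{e^{-J([\xi])}\,\tau(V_n)^{\rho-1}}{\psi([\xi])}\prod_{i=1}^{n-1}\frac{w_i}{r(\xi_{i-1})},
\qquad
w_i=\frac{\tau(V_i)^{\rho-1}}{|\mathcal C(V_i,\widetilde V_i)|}. \tag{4}
$$

With $r(\xi_i)=w_i^\alpha$ and $\alpha\in(0,1]$, this is exactly the final weight in McCartan and Imai's Algorithm 2. Appendix B.1 discusses the cumulative resampling weight displayed in that algorithm.

Put $a(x)=r(x^-)q(x)$, and let $\hat p_i$ be the empirical distribution of the plans saved at stage $i$. Given the earlier stages, the attempts at stage $i$ are independent and identically distributed (i.i.d.). Each saves $x$ with probability proportional to $\hat p_{i-1}(x^-)a(x)$. Hence, as in any rejection sampler, the saved plans are conditionally i.i.d. with law

$$
p_i(x)=\frac{\hat p_{i-1}(x^-)\,a(x)}{Z_i},\qquad Z_i=\sum_{y\in\mathcal X_i}\hat p_{i-1}(y^-)\,a(y). \tag{5}
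$$

The exception is $Z_i=0$, in which case the run stalls.

Let $\mu_0=\hat p_0$ be the point mass on the empty plan. Define nonrandom distributions on $\mathcal X_i$ and $\mathcal X_{n-1}$, respectively, by

$$
\mu_i(x)\ \propto\ \mu_{i-1}(x^-)\,a(x),\qquad
\tilde\pi(\xi)\ \propto\ w(\xi)\prod_{i=1}^{n-1}a(\xi_i). \tag{6}
$$

Each $\mu_i$ is strictly positive on $\mathcal X_i$. Write $\pi^*$ for the law of $[\xi]$ under $\tilde\pi$.

The next lemma compares each stage with an independent sample from $\mu_i$. All limits are as $S\to\infty$, with everything else fixed.

**Lemma 2.** *Suppose that $\mathcal X_{n-1}$ is nonempty. With probability tending to one, the run does not stall and every $p_i$ is strictly positive on $\mathcal X_i$. Moreover, the run can be constructed jointly with mutually independent variables $Y_i^{(j)}\sim\mu_i$, for $1\le i<n$ and $1\le j\le S$, so that*

$$
\frac{\hat p_i(x)}{p_i(x)}=\frac{\hat\mu_i(x)}{\mu_i(x)}+o_P(S^{-1/2})\qquad\text{for all $i$ and $x\in\mathcal X_i$}, \tag{7}
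$$

*where $\hat\mu_i$ is the empirical distribution of $Y_i^{(1)},\dots,Y_i^{(S)}$.*

We can now state the central limit theorem.

**Proposition 1.**

**(a)** *Let $D$, the $k_i$, and $r>0$ be arbitrary, and let $w\ge0$ be positive somewhere on $\mathcal X_{n-1}$. For every real function $h$ on unlabeled plans,*

$$
\sqrt S\,\big(\mathbb E_{\pi_S}h-\mathbb E_{\pi^*}h\big)\ \xrightarrow{\,d\,}\ \mathcal N\Big(0,\ \sum_{i=1}^{n-1}\mathbb E_{\mu_i}[f_i^2]\Big), \tag{8}
$$

*where*

$$
f_i(x)=\frac1{\mu_i(x)}\sum_{\xi:\ \xi_i=x}\tilde\pi(\xi)\,\bar h(\xi),\qquad \bar h(\xi)=h([\xi])-\mathbb E_{\pi^*}h.
$$

**(b)** *If $k_i\ge K_i$ for all $i$ and $w$ is given by (4), then $\pi^*\propto\pi N/\psi$. If also $D<1/3$, then the hypothesis of (a) holds and $\pi^*=\pi$.*

With $\pi^*=\pi$, equation (8) is the theorem of McCartan and Imai. When $\pi^*\ne\pi$, part (a) shows that its conclusion is false for some $h$. The variance has the form familiar from Chopin (2004) and Künsch (2005).

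The proof rests on an exact identity. On the event in Lemma 2, the total weight that the sample places on a labeled plan $\xi$ is proportional to

$$
\tilde\pi(\xi)\,R(\xi),\qquad R(\xi)=\prod_{i=1}^{n-1}\frac{\hat p_i(\xi_i)}{p_i(\xi_i)}. \tag{9}
$$

Substituting (7) and expanding the product turns the estimation error into an i.i.d. average plus a negligible remainder.

### 3.4 Comparison with the Inductive Proof

The inductive proof passes a test function backward through the stages and linearizes a random ratio at each one. It uses a law of large numbers to control the conditional variance of the new sampling error, and then applies a triangular-array limit theorem conditionally on the past (see Douc and Moulines, 2008). A characteristic-function argument joins that conditional limit to the limit inherited from earlier stages.

Here, identity (9) removes the backward recursion and all the intermediate normalizing constants. One inequality, (11) below, supplies both consistency and the asymptotic independence of the stages. The only limit theorem used is the one for bounded i.i.d. real variables, and it is used once.

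## 4 Concluding Remarks

The central limit theorem for SMC redistricting follows from a tree count, a telescoping product, and a variance bound. Part (a) of Proposition 1 uses only finiteness and the uniqueness of parents. It therefore holds for any finite-state sampler with the same loop and positive resampling weights, since recording the history as part of the state makes parents unique.

Like the original theorem, the result concerns a fixed map and exact weights. It does not say how large $S$ must be, and it does not exclude the repetition of districts at practical sample sizes documented by Cannon, DeFord and Duchin (2024).

## Appendix A. Proofs of the Results

### Proof of Lemma 1

Divide $\widetilde V_{i-1}$ into connected sets $A$ and $B$, where $A$ has deviation at most $D$. A spanning tree can be cut into these pieces exactly when it consists of a tree on $A$, a tree on $B$, and one edge of $\mathcal C(A,B)$. That edge has score at most $D$, so its rank is at most $K_i\le k_i$. The cut $\{A,B\}$ therefore has probability

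$$
\frac{\tau(A)\,\tau(B)\,|\mathcal C(A,B)|}{k_i\,\tau(\widetilde V_{i-1})}>0. \tag{10}
$$

The cut determines both the naming of the pieces and acceptance. So for attainable $\xi$, the probability $q(\xi_i)$ equals (10) with $A=V_i$ and $B=\widetilde V_i$. The product over $i$ telescopes to (3).

Now let $D<1/3$. Attainable labelings have connected remainders. Conversely, take a labeled plan with connected remainders. Each of its cuts has positive probability by (10), and satisfies (2) because $\widetilde V_i$ is a union of $n-i$ districts. For $i\le n-2$,

$$
\operatorname{pop}(\widetilde V_i)-1\ \ge\ 1-2D\ >\ D,
$$

so $V_i$ is the piece named as the district. The last cut produces exactly one of the two orders of the last two districts. Exchanging those two labels pairs up the $\psi$ labelings, and hence $N=\psi/2$. ∎

### Proof of Lemma 2

Order each $\mathcal X_i$. For a distribution $p$ on it, divide $[0,1)$ into consecutive intervals $I_p(x)$ of lengths $p(x)$. Take independent uniform variables $U_i^{(j)}$ on $[0,1)$. Let the $j$th plan saved at stage $i$ be the $x$ with $U_i^{(j)}\in I_{p_i}(x)$, and let $Y_i^{(j)}$ be the $x$ with $U_i^{(j)}\in I_{\mu_i}(x)$. If $Z_i=0$, record a stall and continue the construction with $p_i=\mu_i$.

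Since $p_i$ depends only on the uniforms of earlier stages, this reproduces the law (5) of the run. Since the $\mu_i$ are nonrandom, the $Y_i^{(j)}$ are mutually independent.

Given the earlier uniforms, $\hat p_i(x)-\hat\mu_i(x)$ is an average of $S$ i.i.d. terms with mean $p_i(x)-\mu_i(x)$. Each term is $\pm1$ if its uniform lies in exactly one of $I_{p_i}(x)$ and $I_{\mu_i}(x)$, and is zero otherwise. Corresponding endpoints of these intervals differ by at most $\|p_i-\mu_i\|_1$. Bounding the conditional variance of each term by its second moment gives

$$
S\;\mathbb E\Big[\big\{(\hat p_i-p_i)(x)-(\hat\mu_i-\mu_i)(x)\big\}^2\Big]\ \le\ 2\,\mathbb E\|p_i-\mu_i\|_1. \tag{11}
$$

Suppose that $\hat p_{i-1}\to\mu_{i-1}$ in probability, as is trivially true for $i=1$. By (5) and (6), $Z_i$ converges in probability to a positive constant, and $p_i\to\mu_i$ in probability. Since $\|p_i-\mu_i\|_1\le2$, the right side of (11) tends to zero. Thus

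$$
\hat p_i-p_i=\hat\mu_i-\mu_i+o_P(S^{-1/2}). \tag{12}
$$

Chebyshev's inequality gives $\hat\mu_i-\mu_i=O_P(S^{-1/2})$. Hence $\hat p_i\to\mu_i$ in probability, and by induction these conclusions hold at every stage.

In particular, the finitely many $Z_i$ and $p_i(x)$ are all positive with probability tending to one. Dividing (12) by $p_i(x)=\mu_i(x)+o_P(1)$ and adding $1$ yields (7). ∎

### Proof of Proposition 1

**(a)** We may work on the event in Lemma 2, whose probability tends to one. By (5),

$$
\hat p_i(\xi_i)=\hat p_{i-1}(\xi_{i-1})\cdot\frac{a(\xi_i)}{Z_i}\cdot\frac{\hat p_i(\xi_i)}{p_i(\xi_i)}.
$$

Iterating shows that $w(\xi)\hat p_{n-1}(\xi)$ equals $\tilde\pi(\xi)R(\xi)$ times a positive factor that does not depend on $\xi$. This proves (9), and so

$$
\mathbb E_{\pi_S}h-\mathbb E_{\pi^*}h=\frac{\sum_\xi\tilde\pi(\xi)\,\bar h(\xi)\,R(\xi)}{\sum_\xi\tilde\pi(\xi)\,R(\xi)} \tag{13}
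$$

whenever the denominator is positive.

By (7), each factor of $R(\xi)$ is $1+O_P(S^{-1/2})$, and multiplying out gives

$$
R(\xi)=1+\sum_{i=1}^{n-1}\Big(\frac{\hat\mu_i(\xi_i)}{\mu_i(\xi_i)}-1\Big)+o_P(S^{-1/2}).
$$

There are finitely many $\xi$, so the denominator of (13) tends to $1$ in probability. In the numerator, the constant terms vanish because $\sum_\xi\tilde\pi(\xi)\bar h(\xi)=0$. Up to $o_P(S^{-1/2})$, what remains is

$$
\sum_{i=1}^{n-1}\sum_{x\in\mathcal X_i}\hat\mu_i(x)f_i(x)=\frac1S\sum_{j=1}^S\ \sum_{i=1}^{n-1}f_i\big(Y_i^{(j)}\big).
$$

The variables $f_i(Y_i^{(j)})$ are independent and bounded, and each has mean $\sum_\xi\tilde\pi(\xi)\bar h(\xi)=0$. The inner sums on the right are therefore i.i.d. in $j$, with mean zero and variance $\sum_i\mathbb E_{\mu_i}[f_i^2]$. The classical central limit theorem and Slutsky's lemma give (8).

**(b)** Multiplying (3), (4), and $\prod_ir(\xi_{i-1})$ gives

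$$
w(\xi)\prod_{i=1}^{n-1}a(\xi_i)=\frac{e^{-J([\xi])}\prod_{i=1}^n\tau(V_i)^\rho}{\psi([\xi])\,\tau(V)\,k_1\cdots k_{n-1}}\ \propto\ \frac{\pi([\xi])}{\psi([\xi])}. \tag{14}
$$

Summing over the $N([\xi])$ attainable labelings shows that $\pi^*\propto\pi N/\psi$. If $D<1/3$, Lemma 1 gives $N=\psi/2>0$. Every plan with finite $J$ then has an attainable labeling of positive weight, and $\pi^*=\pi$. ∎

## Appendix B. Two Counterexamples

These examples explain the qualifications made in Section 1. They are not used in the proofs. In both, $\rho=1$, $J=0$, and $k_i=K_i$.

### B.1 Counting a Weight More Than Once

Algorithm 2 of McCartan and Imai displays the resampling weight $r(\xi_i)=(w_1\cdots w_i)^\alpha$. By Proposition 1, this choice is valid when paired with the corresponding final weight (4). The final weight displayed there, however, corresponds to $r(\xi_i)=w_i^\alpha$. Taking both displays literally overcounts the early weights when $n\ge4$.

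Consider a grid with two rows, four columns, and equal populations, and let $n=4$ and $D=0$. The plans are the domino tilings, and $\pi$ is uniform. Under the literal reading, (14) acquires the extra factor $w_1^\alpha=|\mathcal C(V_1,\widetilde V_1)|^{-\alpha}$.

In the all-vertical tiling, the first district must be an end column, which has two boundary edges. In the all-horizontal tiling, every district has three. Since $N=\psi/2$ for both, their probabilities under $\pi^*$ have ratio $(3/2)^\alpha\ne1$. Thus $\pi^*\ne\pi$.

### B.2 A Large Population Tolerance

Consider a path with populations $0.1,\,0.9,\,0.6,\,0.7,\,0.7$, and let $n=3$ and $D=2/3$. There are three plans, with district populations

$$
(1.6,\ 0.7,\ 0.7),\qquad(1,\ 1.3,\ 0.7),\qquad(1,\ 0.6,\ 1.4).
$$

Each has $\psi=4$, and $\pi$ is uniform. The second and third plans can be started from either end, so each has $N=2$. The first cannot be started from the left, because the cut into populations $1.6$ and $1.4$ names the latter piece as the district. It therefore has $N=1$, and $\pi^*=(1/5,\,2/5,\,2/5)\ne\pi$.

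By (14), using $N$ in place of $\psi$ in (4) restores the target for any $D$, provided that every plan in the support of $\pi$ has an attainable labeling.
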